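# On the Exact Minimax Rate of Offline Multi-Armed Bandits with KL Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline KL-regularized bandits with $S$ contexts, $A$ arms, $n$ samples, inverse regularization strength $\eta$ and single-policy concentrability at most $C$. Write $N=n/(SAC)$. Ji et al. (2026a) showed that the minimax suboptimality is $\min\{\eta/N,N^{-1/2}\}$ up to logarithmic factors when $4<C\le e^{\eta/4}$ and $N\ge1$. We determine it up to universal constants, for all $A\ge2$, $\eta>0$ and $C\ge1$, whenever $N\ge\min\{\log A,\eta^2\}$. For the remaining sample sizes our bounds differ by at most a factor $O(\log A)$. With $\epsilon=1-1/C$, there are three main regimes, with rates
$$\frac{\eta}{N},\qquad \Big(\frac{\epsilon^2}{\eta N}\Big)^{1/3},\qquad \frac{\epsilon}{\sqrt{N\log A}}.$$
The $n^{-1/3}$ regime is new, and its width grows polynomially in $1/\epsilon$. The last rate is smaller than $N^{-1/2}$ even at constant coverage, so removing the logarithms from the known upper bound does not give the right answer. We attain the last two rates by replacing confidence bounds with nearly unbiased estimates of tempered Gibbs weights.

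## 1 Introduction

Offline policy learning often penalizes the Kullback–Leibler (KL) divergence from a reference policy. The penalty makes the objective strongly concave, so the suboptimality can decay as $n^{-1}$ (Zhao et al., 2025). This remains possible when the data cover only the optimal policy (Zhao et al., 2026).

For tabular bandits, Ji et al. (2026a) proved that the pessimistic algorithm KL-PCB has suboptimality $\tilde O(\min\{\eta/N,N^{-1/2}\})$, and gave lower bounds that match up to logarithms. Their bounds leave a diverging gap in both regimes. Their lower bounds also exclude nearly optimal reference policies ($C\le2$), very strong regularization, and coverage near its largest possible value $e^\eta$. This paper addresses the following question.

> *What is the minimax risk, up to constants, at every level of regularization and coverage?*

Our contributions are as follows.

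- We give an explicit rate $\Psi$, defined in (3.4), that bounds the minimax risk from above for all parameters. We prove a matching lower bound whenever $N\ge\log A$ or $N\ge\eta^2$, and a lower bound of order $\Psi/\log A$ always.
- We give an algorithm that beats the rate $\min\{\eta/N,N^{-1/2}\}$. The risk is smaller by a factor $\epsilon^{2/3}$ at $\eta^2=N$, and by a factor $\epsilon/\sqrt{\log A}$ under small regularization.
- We identify two boundary effects. For $C<A/(A-1)$, risk of order $1/\eta$ is attainable without data. For $C$ near $e^\eta$, the risk can depend logarithmically on $n$.

**Table 1.** Rates for $A\ge3$, $4<C\le e^{\eta/4}$ and $N\ge10\log^2A$, without constants. The first row holds with probability $1-\delta$, and $\iota=\log(2SA/\delta)$.

| | $\eta^2\le N$ | $N\le\eta^2\le N\log^3A$ | $\eta^2\ge N\log^3A$ |
|---|---|---|---|
| Upper bound (Ji et al., 2026a) | $\frac{\eta\iota^2}{N}$ | $\frac{\iota}{\sqrt N}$ | $\frac{\iota}{\sqrt N}$ |
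| Lower bound (Ji et al., 2026a) | $\frac{\eta}{N\log A}$ | $\min\{\frac{\eta}{N\log A},\frac1{\sqrt{N\log A}}\}$ | $\frac1{\sqrt{N\log A}}$ |
| **Both bounds (this work)** | $\frac\eta N$ | $\frac1{(\eta N)^{1/3}}$ | $\frac1{\sqrt{N\log A}}$ |

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide universal constants only. Logarithms are natural. We write $[b]=\{1,\dots,b\}$, $x_+=\max\{x,0\}$ and $\psi(x)=x/\sqrt{\log(e+x)}$.

## 2 Related Work

**Offline KL-Regularized Bandits and RL.** The closest work is Ji et al. (2026a), whose model we use. The earlier lower bounds of Zhao et al. (2026) use two arms and do not capture the dependence on $A$. Hao et al. (2026) and Liu (2026) treat Markov decision processes, with upper bounds that contain logarithmic factors. For the *forward* KL penalty, Erol and Guo (2026) determine the large-sample rate up to constants. Our Proposition 4.1 adapts their coverage-constrained optimizer and strong convexity argument.

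**Near-Expert Data and Multiple Optima.** Without regularization, Rashidinejad et al. (2021) showed that rates improve as the concentrability of a deterministic optimal policy approaches one. In our problem the optimum is stochastic and discarding a good arm has a cost, which produces the exponent $1/3$. Bandits with many optimal arms have been studied in the online setting by Zhu and Nowak (2020), de Heide et al. (2021) and Ji et al. (2026b).

**Estimation and Lower Bound Techniques.** Our weights are a truncated form of the Poisson estimator of an exponential, known from the simulation of diffusions (Beskos et al., 2006). Our hard instances follow Ji et al. (2026a) in combining many rare arms with one common arm. We also adapt their counting argument, which uses a truncated change of measure as in Degenne and Koolen (2019).

## 3 Preliminaries

There are $S\ge1$ contexts and $A\ge2$ arms. The learner observes $n\ge1$ i.i.d. triples $(s_i,a_i,X_i)$, with $s_i\sim\rho$ and $a_i\sim\mu(\cdot|s_i)$. The reference policy $\mu$ is known and $\rho$ is unknown. Given $(s_i,a_i)=(s,a)$, the reward $X_i$ has mean $r(s,a)\in[0,1]$, and $X_i-r(s,a)$ is $1$-sub-Gaussian. The objective
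$$J(\pi)=\mathbb E_{s\sim\rho}\big[\langle\pi(\cdot|s),r(s,\cdot)\rangle-\eta^{-1}\mathsf{KL}(\pi(\cdot|s)\|\mu(\cdot|s))\big]$$
is maximized by $\pi^*(a|s)\propto\mu(a|s)e^{\eta r(s,a)}$. Substitution gives
$$\mathrm{SubOpt}(\pi):=J(\pi^*)-J(\pi)=\eta^{-1}\,\mathbb E_{s\sim\rho}\,\mathsf{KL}(\pi(\cdot|s)\|\pi^*(\cdot|s)).\tag{3.1}$$

**Concentrability.** Let $\mathrm{MAB}(C)$ be the class of instances with $\pi^*\le C\mu$ pointwise. Every instance belongs to $\mathrm{MAB}(e^\eta)$, and $C=1$ forces $\pi^*=\mu$. We therefore assume $1<C\le e^\eta$ without loss of generality, and set
$$\epsilon=1-\frac1C\le\min\{1,\eta\},\qquad N=\frac n{SAC}.$$

When a context is fixed, we omit it, write arms as subscripts, and ignore arms with $\mu_a=0$. Let $\Delta_a=\max_{a'}r_{a'}-r_a$ and $Z=\sum_a\mu_ae^{-\eta\Delta_a}\le1$. Then $\max_a\pi^*_a/\mu_a=1/Z$, so the coverage condition reads
$$\sum_a\mu_a(1-e^{-\eta\Delta_a})\le\epsilon.\tag{3.2}$$
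Moreover,
$$\mathsf{KL}(\pi\|\pi^*)=\mathsf{KL}(\pi\|\mu)+\eta\langle\pi,\Delta\rangle+\log Z.\tag{3.3}$$

**Minimax Risk.** We study
$$\mathfrak R=\inf_{\hat\pi}\sup_{\mathrm{MAB}(C)}\mathbb E\,\mathrm{SubOpt}(\hat\pi).$$
The supremum is over $\rho$, $\mu$ and the reward laws. The learner may randomize and knows $\eta$ and $C$. Our rate is $\Psi=\min\{\Psi_1,\dots,\Psi_5\}$, where
$$
\begin{gathered}
\Psi_1=\frac\eta N,\qquad
\Psi_2=\Big(\frac{\epsilon^2}{\eta N}\Big)^{1/3}+\frac{\epsilon}{\sqrt{N\log A}}+\frac{\epsilon\sqrt{\log(e+N)}}{N},\\
\Psi_3=\frac1\eta\log\Big(1+\frac{\eta^2e^\eta SA}{n}\Big),\qquad
\Psi_4=\epsilon,\qquad
\Psi_5=\frac1\eta\log\frac1{1-A\epsilon}.
\end{gathered}\tag{3.4}
$$
We set $\Psi_5=\infty$ when $A\epsilon\ge1$.

## 4 Algorithm and Suboptimality Analysis

We start with a simple estimator. Let $\bar r(s,a)$ be the empirical mean clipped to $[0,1]$, with value $0$ at unobserved pairs. In each context, the *capped policy* maximizes $\langle\pi,\bar r\rangle-\eta^{-1}\mathsf{KL}(\pi\|\mu)$ over distributions $\pi\le C\mu$.

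**Proposition 4.1.** *On $\mathrm{MAB}(C)$, the capped policy satisfies $\mathbb E\,\mathrm{SubOpt}\le18\eta/N$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{SubOpt}\le\min\{\eta u,\sqrt u\},\qquad u=\frac{18C(SA+\log(1/\delta))}{n}.$$

For known $C$, this removes the multiplicative logarithms from the guarantee of KL-PCB. It does not reach $\Psi_2$.

To go further, we estimate $e^{\beta r_a}$ directly, for some $\beta\le\eta$. If arm $a$ is observed a $\mathrm{Poisson}(m)$ number of times, then $\prod_i(1+\beta X_i/m)$ has mean exactly $e^{\beta r_a}$, whatever the noise law. Its relative second moment is $e^{O(\beta^2/m)}$. A sum of such weights over many arms therefore stays stable up to $\beta\asymp\sqrt{m\log A}$, although each weight is already unreliable for $\beta\gg\sqrt m$. This is the source of the gain $\sqrt{\log A}$.

**Algorithm 1 (Tempered Poisson Weights).** The input includes a parameter $\bar\beta>0$. For each context $s$, observed $n_s$ times, do the following.

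1. Set $\omega=\frac12\min\{1,Sn_s/n\}$, $\nu=\omega N$ and $\beta=\omega\bar\beta$. Draw $\ell\sim\mathrm{Poisson}(\omega n/S)$. If $n_s=0$ or $\ell>n_s$, return $\mu$ for this context. Otherwise keep its first $\ell$ samples.
2. Set $L=\beta^2/\nu$, $h_a=AC\mu_a$ and $m_a=\nu h_a$. For the set $H$ and exponents $\beta_a$ chosen below, define
$$G_a=\prod_{\text{kept }i:\ a_i=a}\Big(1+\mathrm{clip}_{[-1/2,1/2]}(\beta_aX_i/m_a)\Big),\qquad a\in H.$$
3. If $\epsilon\le1/4$ and $\beta<30$, return $\mu$. If $\epsilon\le1/4$ and $\beta\ge30$, take $H=\{a:h_a\ge\min\{L,1/4\}\}$ and $\beta_a=\beta$, and return $\hat\pi_a\propto\mu_aG_a\mathbf 1\{a\in H\}$.
4. If $\epsilon>1/4$, take $H=\{a:h_a\ge1/2\}$ and $\beta_a=\min\{\eta,\beta(2h_a)^{1/4}\}$. Return
$$\hat\pi_a=A^{-1}(A\mu_a)^{\beta_a/\eta}\,G_a\,e^{-\beta_at}\,\mathbf 1\{a\in H\},$$
where $t\in\mathbb R$ is the unique value for which $\sum_a\hat\pi_a=1$.

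The set $H$ is nonempty because some arm has $\mu_a\ge1/A$. Step 4 gives frequently observed arms larger exponents, which avoids a factor $\log C$ in the analysis.

**Theorem 4.2.** *If $0<\bar\beta\le\min\{\eta,\sqrt{N\log A}/10,\psi(N)/40\}$, then on $\mathrm{MAB}(C)$ the output of Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\lesssim\frac{\bar\beta^2}{\eta N}+\frac\epsilon{\bar\beta}.$$

Optimizing $\bar\beta$ gives $\Psi_2$. The capped policy at a higher temperature gives $\Psi_3$, and two policies that ignore the data give $\Psi_4$ and $\Psi_5$. The learner chooses among these using only $S,A,n,\eta$ and $C$.

**Theorem 4.3.** *For all $S,n\ge1$, $A\ge2$, $\eta>0$ and $1<C\le e^\eta$, we have $\mathfrak R\lesssim\Psi$.*

**Remark 4.4.** Unlike KL-PCB, these procedures use $C$. No procedure can attain $\Psi$ for all $C$ without it. Such a procedure would have zero risk on Gaussian instances with equal means. By absolute continuity, it would then return $\mu$ almost surely on every Gaussian instance.

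## 5 Hardness Results

Both theorems below apply to all parameters in Theorem 4.3. They hold even if $\rho$ is known.

**Theorem 5.1.** *We have $\mathfrak R\gtrsim\min\{\Psi,1/\eta\}$. In particular, $\mathfrak R\asymp\Psi$ whenever $N\ge\eta^2$.*

**Theorem 5.2.** *If $N\ge\min\{\log A,\eta\Psi\}$, then $\mathfrak R\asymp\Psi$. For every $n$, we have $\mathfrak R\gtrsim\Psi/\log A$.*

For comparison, the small-regularization lower bound of Ji et al. (2026a) assumes $N\ge10\log A$. Away from the boundary cases, our rate takes a simple form.

**Corollary 5.3.** *Suppose $A\ge3$, $A\epsilon\ge1$, $\eta\ge\max\{2\log C,1/\epsilon\}$ and $N\ge\log^2A$. Then*
$$\mathfrak R\asymp\begin{cases}
\eta/N,&\eta^2\le\epsilon N,\\[2pt]
\big(\epsilon^2/(\eta N)\big)^{1/3},&\epsilon N\le\eta^2\le\epsilon^{-2}N\log^3A,\\[2pt]
\epsilon/\sqrt{N\log A},&\eta^2\ge\epsilon^{-2}N\log^3A.
\end{cases}$$

**Remark 5.4.** The factor $1/\log A$ in the large-regularization lower bound of Ji et al. can thus be removed, while the factor $1/\sqrt{\log A}$ in their small-regularization bound cannot. The middle regime spans a factor $(\log A/\epsilon)^3$ in $\eta^2/N$.

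## 6 Proof Overview of Hardness Results

### 6.1 Mechanism behind the Hard Instances

We spread reference mass $p$ over many *active* arms and put the rest on one *anchor* arm. A fraction $\alpha$ of the active arms are bad, with gap $\theta/\eta$. We compare instances with $k-1$ and $k$ bad arms, so neighbors differ at only one arm. Ji et al. instead swap two arms. With our comparison only one direction of the likelihood ratio needs control, which allows reward laws with different supports.

### 6.2 Proof Outline of Theorem 5.1

Take $C\le2$ and $\theta\ge1$. Coverage requires $p\alpha\lesssim\epsilon$, and the bad arms stay hidden if $p\theta^2\lesssim\eta^2/N$. In KL divergence, keeping the active arms costs about $p\alpha\theta$, and dropping them costs about $p$. Setting $\alpha\asymp1/\theta$ and saturating both constraints gives $p\asymp(\epsilon^2\eta^2/N)^{1/3}$.

### 6.3 Proof Outline of Theorem 5.2

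Take a gap of order $(NL)^{-1/2}$. Only a fraction $e^{-L}$ of the arms then receive data that strongly indicate they are good. Concentrating on these arms costs about $L$ in KL divergence, and they are typically absent once $L\ge\log A$. A learner that uses the other arms must also put mass of order $\epsilon$ on bad ones. This yields the tradeoff
$$\inf_{1\lesssim L\le\log A}\Big\{\frac L\eta+\frac\epsilon{\sqrt{NL}}\Big\}.$$
The last summand of $\Psi_2$ comes from bad arms that reveal themselves only through rare low rewards.

## 7 Conclusion and Future Work

We determined the minimax risk of offline KL-regularized bandits up to constants at every level of coverage and regularization, provided $N\ge\min\{\log A,\eta^2\}$. A gap of at most $O(\log A)$ remains when both $N<\log A$ and $\eta\Psi>\max\{1,N\}$. We also leave open the price of not knowing $C$, and the sharp dependence on the confidence level in the two slower regimes.

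## Appendix A. Proof of Theorems in Section 4

### A.1 Proof of Proposition 4.1

Let $\|\cdot\|$ be the $L^2(\rho\times\mu)$ norm. Put $w=\pi^*/\mu$, $\hat w=\hat\pi/\mu$ and $f=\bar r-r$. Since $\pi^*$ is feasible, optimality of $\hat\pi$ and Cauchy–Schwarz give
$$\mathrm{SubOpt}\le\|\hat w-w\|\,\|f\|.$$
Both ratios lie in $[0,C]$ and have mean one, so $\|\hat w-w\|^2\le2C$. Since $x\log x$ is $1/C$-strongly convex on $[0,C]$, (3.1) also gives $\|\hat w-w\|^2\le2C\eta\,\mathrm{SubOpt}$. Hence
$$\mathrm{SubOpt}\le\min\{2\eta C\|f\|^2,\sqrt{2C}\,\|f\|\}.$$

For a pair $z=(s,a)$, let $k_z$ be its count and $m_z=\mathbb Ek_z$. Given all the $(s_i,a_i)$, the errors $f_z$ are independent. If $k_z>m_z/2$, the conditional mean of $e^{m_zf_z^2/8}$ is at most $\sqrt2$ by Lemma C.2(a). Otherwise it is at most $e^{m_z/8}$. In both cases it is at most $\sqrt2\,(1+e^{m_z/8}\mathbf 1\{k_z\le m_z/2\})$.

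Write $k_U,m_U$ for sums over a set $U$ of pairs. Expanding the product and applying Lemma C.2(b),
$$\mathbb Ee^{n\|f\|^2/8}\le2^{SA/2}\sum_Ue^{m_U/8}\,\mathbb P(k_U\le m_U/2)\le2^{3SA/2}.$$
Jensen's inequality gives $\mathbb E\|f\|^2\le9SA/n$. Markov's inequality gives $\|f\|^2\le9(SA+\log(1/\delta))/n$ with probability at least $1-\delta$. ∎

### A.2 Proof of Theorem 4.2

We first analyze one context in the *Poisson model*, where the arms have independent $\mathrm{Poisson}(m_a)$ numbers of observations. Put $W_a=G_ae^{-\beta_ar_a}$ and $L_a=\beta_a^2/m_a$.

**Lemma A.1.** *Suppose $\beta_a\le\psi(m_a)/10$ for all $a\in H$. Then*
$$\mathbb EW_a\le e,\qquad\mathbb EW_a^2\le e^{4L_a},\qquad\mathbb E[-\log W_a]\le9L_a.\tag{A.1}$$
*If $p$ is a fixed probability vector on $H$ with $p_aL_a\le v$ and $L_a\le\bar L$ for all $a\in H$, then*
$$\mathbb E\Big[\Big(\sum_ap_aW_a\Big)^{-1}\Big]\le e\big(1+\sqrt{2v}\,e^{9\bar L}\big).\tag{A.2}$$

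*Proof.* Fix $a$. Let $\lambda=\beta_a/m_a\le1/(10\sqrt{\log(e+m_a)})$, and let $Y=\mathrm{clip}_{[-1/2,1/2]}(\lambda X)$ for one reward $X$. The Poisson generating function gives
$$\mathbb EG_a^q=\exp\big(m_a\mathbb E[(1+Y)^q-1]\big),\qquad q\in\mathbb R.$$
Thus $\mathbb EW_a=e^{z_a}$, where $z_a=m_a\mathbb E[Y-\lambda X]$. Since $1/(2\lambda)-1\ge1/(4\lambda)$, Lemma C.2(a) yields
$$|z_a|\le m_a\lambda\,\mathbb E\Big(|X-r_a|-\frac1{4\lambda}\Big)_+\le8L_ae^{-1/(32\lambda^2)}\le\frac{8L_a}{(e+m_a)^3}\le\min\{L_a,1\}.$$

Let $\tilde W_a=e^{-z_a}W_a$, which has mean one. We have $m_a\mathbb EY^2\le2L_a$ because $\mathbb EX^2\le2$. Also $(1+y)^{-2}-1+2y\le8y^2$ for $|y|\le1/2$. Therefore
$$\mathbb E\tilde W_a^2\le e^{2L_a},\qquad\mathbb E\tilde W_a^{-2}\le e^{16L_a}.$$
These bounds and Jensen's inequality give (A.1).

Now let $\tilde T=\sum_ap_a\tilde W_a$. By independence, $\mathrm{Var}\,\tilde T\le\sum_ap_a^2(e^{2L_a}-1)\le2ve^{2\bar L}$. By convexity, $\mathbb E\tilde T^{-2}\le e^{16\bar L}$. Apply Cauchy–Schwarz to $1/\tilde T=1+(1-\tilde T)/\tilde T$, and use $W_a\ge\tilde W_a/e$, to obtain (A.2). ∎

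**Lemma A.2.** *In the Poisson model with $m_a=\nu h_a$, suppose (3.2) holds and $0<\beta\le\min\{\eta,\sqrt{\nu\log A}/10,\psi(\nu)/40\}$. Then Steps 2–4 give*
$$\mathbb E\,\mathsf{KL}(\hat\pi\|\pi^*)\lesssim L+\epsilon\eta/\beta.$$

*Proof.* Note that $L\le(\log A)/100$. For $x\in[0,\eta]$ we have $x-1+e^{-x}\le x(1-e^{-x})\le\eta(1-e^{-x})$. Combining this with (3.3), $\log Z\le Z-1$ and (3.2) gives
$$\mathsf{KL}(\mu\|\pi^*)\le\eta\epsilon.\tag{A.3}$$
This settles the branch $\epsilon\le1/4$, $\beta<30$.

**Case 1: $\epsilon\le1/4$ and $\beta\ge30$.** For $a\in H$ we have $m_a\ge\min\{\beta^2,\nu/4\}$. Both $\psi(\beta^2)$ and $\psi(\nu/4)$ are at least $10\beta$, so Lemma A.1 applies. Moreover, $L_a=L/h_a\le\max\{1,4L\}$ and $\mu_aL_a\le L/A$.

The arms outside $H$ have total mass at most $q=\min\{L,1/4\}$. By (3.2) and $\beta\le\eta$,
$$Z':=\sum_{a\in H}\mu_ae^{-\beta\Delta_a}\ge1-\epsilon-q\ge\tfrac12.$$
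Set $p_a=\mu_ae^{-\beta\Delta_a}/Z'$ and $T=\sum_Hp_aW_a$, so that $\hat\pi_a=p_aW_a/T$ on $H$. By (A.2) with $v=2L/A$,
$$\mathbb E[1/T]\lesssim1+\sqrt{L/A}\;e^{36L}\lesssim1.$$

Given the other weights, $1/T$ is decreasing in $W_a$. Chebyshev's association inequality therefore gives $\mathbb E[W_a/T]\le\mathbb EW_a\,\mathbb E[1/T]\lesssim1$. Using $xe^{-x}\le1-e^{-x}$, $\beta\le\eta$ and (3.2),
$$\mathbb E\langle\hat\pi,\Delta\rangle\lesssim\sum_a\mu_a\Delta_ae^{-\beta\Delta_a}\le\epsilon/\beta.\tag{A.4}$$

Next, by Jensen's inequality,
$$\mathsf{KL}(\hat\pi\|\mu)\le\log\sum_H\frac{\hat\pi_a^2}{\mu_a}\le\log\sum_H\mu_aW_a^2-2\log Z'-2\log T.$$
We bound the three terms in expectation.

- The first is at most $\log\sum_H\mu_ae^{4L_a}\le e^4L$. For $L\le1/4$, use $L_a\le1$ and $e^{4L_a}\le1+e^4L_a$. For $L>1/4$, use $L_a\le4L$.
- The second is at most $4(\epsilon+L)$.
- The third is at most $2\sum_Hp_a\mathbb E[-\log W_a]\le36L$.

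Together with (3.3), (A.4) and $\epsilon\le\epsilon\eta/\beta$, these bounds prove the claim.

**Case 2: $\epsilon>1/4$.** For $a\in H$, put $u_a=(2h_a)^{1/4}\ge1$ and $\kappa_a=\beta_a/\eta\in[\beta/\eta,1]$. Then $m_a=u_a^4\nu/2$, so Lemma C.2(c) gives $\psi(m_a)\ge u_a^2\psi(\nu)/2\ge10\beta_a$. Thus Lemma A.1 applies, and $L_a\le2L/u_a^2$.

Define
$$y_a=A\pi_a^*\le h_a,\qquad x=\eta^{-1}\log\sum_a\mu_ae^{\eta r_a}-t,\qquad g_a=\log y_a+\eta x.$$
On $H$ we have $A\hat\pi_a=W_ae^{\kappa_ag_a}$, and hence
$$\log\frac{\hat\pi_a}{\pi^*_a}=\log W_a+\eta x-(1-\kappa_a)g_a\le\log W_a+\eta x+(-g_a)_+.$$
Since $ze^{-z}\le1/e$, we have $\hat\pi_a(-g_a)_+\le\eta W_a/(e\beta A)$. Lemma C.1 gives
$$2\sum_H\hat\pi_a\log W_a\le\mathsf{KL}(\hat\pi\|\pi^*)+\log\sum_H\pi_a^*W_a^2.$$
Averaging the log-ratio under $\hat\pi$ and rearranging,
$$\mathsf{KL}(\hat\pi\|\pi^*)\le\log\sum_H\pi_a^*W_a^2+\frac{2\eta}{e\beta A}\sum_HW_a+2\eta x.\tag{A.5}$$
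By (A.1), the first two terms have total expectation at most $8L+2\eta/\beta$.

It remains to bound $x$. The set $F=\{a:y_a\ge1/2\}\subseteq H$ has $\pi^*(F)\ge1/2$. Let $p_a=\pi_a^*/\pi^*(F)$ on $F$ and $T=\sum_Fp_aW_a$. Since $y_a\le A$,
$$p_aL_a\le\frac{2y_a}{A}\cdot\frac{2L}{\sqrt{2y_a}}\le\frac{3L}{\sqrt A}.$$
Hence (A.2) gives $\mathbb E[1/T]\lesssim1+\sqrt L\,A^{-1/4}e^{18L}\lesssim1$.

Suppose $\beta x\ge8$. We claim that every $a\in F$ satisfies
$$e^{\kappa_ag_a}=y_a^{\kappa_a}e^{\beta_ax}\ge y_ae^{\beta x/2}.$$
This is clear if $\kappa_a=1$. Otherwise $\beta_ax=\beta u_ax\ge\beta x/2+4u_a$, while $y_a^{\kappa_a}\ge1/2$ and $e^{4u_a}\ge u_a^4\ge2y_a$.

Multiplying the claim by $W_a/A$ and summing over $F$ gives $1\ge\hat\pi(F)\ge e^{\beta x/2}T/2$. So in all cases $\beta x\le8+4/T$, and $\mathbb Ex_+\lesssim1/\beta$. Substitute this into (A.5) and use $\epsilon>1/4$. ∎

*Proof of Theorem 4.2.* Fix $s$ and condition on $n_s\ge1$. The pair $(\nu,\beta)=(\omega N,\omega\bar\beta)$ satisfies the hypotheses of Lemma A.2, by $\omega\le1$ and Lemma C.2(c). Also $L\le\bar\beta^2/N$.

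Extend the data of context $s$ to an infinite i.i.d. sequence. Its first $\ell$ entries follow the Poisson model, and the algorithm uses exactly these entries unless $\ell>n_s$. Since $\mathbb E\ell\le n_s/2$, Chebyshev's inequality gives $\mathbb P(\ell>n_s)\le1/\mathbb E\ell\le1/\nu\le1/\beta$. The loss is nonnegative, so Lemma A.2 and (A.3) give
$$\mathbb E[\mathsf{KL}(\hat\pi\|\pi^*)\mid n_s]\lesssim\frac{\bar\beta^2}N+\frac{\epsilon\eta}{\omega\bar\beta}\lesssim\frac{\bar\beta^2}N+\frac{\epsilon\eta}{\bar\beta}\Big(1+\frac{n}{S(n_s+1)}\Big).$$
The last bound also holds for $n_s=0$, by (A.3) and $\bar\beta\le n/S$. Finally, $\sum_s\rho(s)\mathbb E[1/(n_s+1)]\le S/n$ by Lemma C.2(b). Apply (3.1). ∎

### A.3 Proof of Theorem 4.3

We show $\mathfrak R\lesssim\Psi_i$ for each $i$. Proposition 4.1 gives $\Psi_1$, and (A.3) gives $\Psi_4$.

**The bound $\Psi_2$.** If $\eta^2\le\epsilon N$, then $\Psi_1\le(\epsilon^2/(\eta N))^{1/3}\le\Psi_2$. Otherwise apply Theorem 4.2 with
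$$\bar\beta=\min\{(\epsilon\eta N)^{1/3},\sqrt{N\log A}/10,\psi(N)/40\}\le\eta.$$

**The bound $\Psi_3$.** Let $D=\eta^2e^\eta SA/n$. If $D\le1$, then $\eta\Psi_1\le D\lesssim\log(1+D)$. If $D\ge e^\eta$, then $\Psi_4\le1\le\Psi_3$.

Otherwise set $\beta=\eta-\log D\in(0,\eta)$ and $\pi_\beta\propto\mu e^{\beta r}$. Run the capped policy with $(\beta,e^\beta)$ in place of $(\eta,C)$. By Proposition 4.1, its expected KL divergence from $\pi_\beta$, averaged over contexts, is at most $18\beta^2e^\beta SA/n\le18$. Since $\log(\pi_\beta/\pi^*)\le\eta-\beta$ pointwise,
$$\eta\,\mathbb E\,\mathrm{SubOpt}\le18+\log D\lesssim\log(1+D).$$

**The bound $\Psi_5$.** Let $A\epsilon<1$, and return $\hat\pi_a\propto(\mu_a-\epsilon)_+$. The normalizer is at least $1-A\epsilon$. By (3.2), $\pi_a^*\ge\mu_ae^{-\eta\Delta_a}\ge(\mu_a-\epsilon)_+$. Hence $\hat\pi_a/\pi^*_a\le1/(1-A\epsilon)$ for every $a$. ∎

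## Appendix B. Proof of Theorems in Section 5

Throughout this appendix, $\sigma=\eta/\sqrt N$.

### B.1 Reduction and Hard Instances

Given a one-context instance, the *thinned experiment* consists of $n$ independent rounds. Each round reveals an arm–reward sample with probability $1/S$, and nothing otherwise.

**Lemma B.1.** *Let $\mathcal F$ be a finite family of one-context instances with a common $\mu$ and concentrability at most $C$. Then*
$$\eta\mathfrak R\ge\inf_{\hat\pi}\max_{I\in\mathcal F}\mathbb E_I\,\mathsf{KL}(\hat\pi\|\pi_I^*),$$
*where the infimum is over randomized rules in the thinned experiment.*

*Proof.* It suffices to consider outputs supported on the support of $\mu$. The risk vectors of such rules form a bounded convex subset of $\mathbb R^{\mathcal F}$. By the minimax theorem, the right side is the supremum of the Bayes risks over priors on $\mathcal F$.

Fix a prior. Take $\rho$ uniform and draw the instance of each context independently from the prior. For any one context, the samples of the other contexts act only as external randomization. Its expected KL loss is therefore at least the Bayes risk of the thinned experiment. Average over contexts and use (3.1). ∎

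**Construction.** The active arms are $[b]$, each with reference mass $p/b$. If $p=1$, then $b=A$. If $p<1$, then $b=A-1$ and the last arm is the anchor, with mass $1-p$. Since $b\ge A/2$, each active arm has expected count at most $2NCp$.

Fix $\theta\in(0,\eta]$ and reward laws $P,Q$ with means $1$ and $1-\theta/\eta$. In instance $B\subseteq[b]$, the arms in $B$ have law $Q$ and the other active arms have law $P$. The law of the anchor does not depend on $B$. We use all $B$ with $|B|\in\{k-1,k\}$, where $1\le k\le\lceil b/2\rceil$. Put $j=b-k+1\ge b/2$.

Call $\mu_ae^{-\eta(1-r_a)}$ the *weight* of arm $a$, and let $Z_B$ be the total weight. The optimal policy $\pi_B^*$ is proportional to the weights, and $Z_B\ge1/C$ suffices for coverage.

**Counting.** Let $\mathbf E$ denote the average over a uniform pair $(B,a)$ with $|B|=k-1$ and $a\in[b]\setminus B$. Write $B'=B\cup\{a\}$. Given $B$, the arm $a$ is uniform on the $j$ good active arms. Given $B'$, it is uniform on the $k$ bad arms.

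In each proof below we fix an arbitrary rule $\hat\pi$ and let $R$ be its largest expected KL loss on the family. By Lemma B.1, it suffices to bound $R$ from below.

### B.2 Proof of Theorem 5.1

Let
$$K_1=\min\{\sigma^2,(\epsilon\sigma)^{2/3},\epsilon\eta,A\epsilon,1\}.$$
We first check that $\min\{\eta\Psi,1\}\lesssim K_1$. We have $\eta\Psi_1=\sigma^2$, $\eta\Psi_4=\epsilon\eta$ and $\min\{\eta\Psi_5,1\}\le2A\epsilon$. For the remaining term we may assume $\epsilon\sigma\le1$. If $N\le1$, then $\eta\Psi_4\le\epsilon\sigma\le(\epsilon\sigma)^{2/3}$. If $N>1$, then $\psi(N)\gtrsim\sqrt N$, so $\eta\Psi_2\lesssim(\epsilon\sigma)^{2/3}$. It therefore suffices to prove $R\gtrsim K_1$.

Use Gaussian rewards of variance one. Set $\tau=\min\{1,\theta\}$ and $k=\lceil b\tau/(2\theta)\rceil$. The numbers $y=\pi_B^*(a)$ and $y'=\pi_{B'}^*(a)$ do not depend on the pair $(B,a)$. We claim that
$$y\le\tfrac12\quad\text{and}\quad2Cp\theta^2\le\sigma^2\qquad\Longrightarrow\qquad R\gtrsim by\tau^2.\tag{B.1}$$

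Indeed, $Z_{B'}=Z_B(1-y+ye^{-\theta})$, so $y/y'=(1-y)e^\theta+y\ge e^{\theta/2}$. The KL loss is the sum over arms of the nonnegative terms $\phi(\hat\pi_a,\pi^*_a)$, where $\phi(x,y)=x\log(x/y)-x+y$. Put $x_0=ye^{-\tau/4}$, so that $x_0\ge y'e^{\theta/4}$. Since $\phi(\cdot,y)$ is convex with its minimum at $y$,
$$
\begin{aligned}
x\le x_0&\ \Longrightarrow\ \phi(x,y)\ge y\big(1-e^{-\tau/4}(1+\tau/4)\big)\gtrsim y\tau^2,\\
x>x_0&\ \Longrightarrow\ \phi(x,y')\ge x_0\big(\theta/4-1+e^{-\theta/4}\big)\gtrsim y\theta\tau.
\end{aligned}
$$
By counting, together with $j\ge b/2$ and $k\ge b\tau/(2\theta)$,
$$2R\ge\mathbf E\big[j\,\mathbb E_B\phi(\hat\pi_a,y)+k\,\mathbb E_{B'}\phi(\hat\pi_a,y')\big]\gtrsim by\tau^2\,\mathbf E\big[\mathbb P_B(\hat\pi_a\le x_0)+\mathbb P_{B'}(\hat\pi_a>x_0)\big].$$
The KL divergence between the two data laws is at most $NCp\theta^2/\eta^2\le1/2$. By Pinsker's inequality the last bracket is at least $1/2$. This proves (B.1).

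**Case 1: $C\ge2$.** Take $p=1/(2C)$, $\theta=\min\{\sigma,\log2\}$, and anchor mean $1-\eta^{-1}\log C$. All means lie in $[1-\eta^{-1}\log C,1]\subseteq[0,1]$, so $Z_B\ge1/C$. The anchor has weight in $[p,2p]$, which gives $1/(3b)\le y\le1/2$. Also $2Cp\theta^2=\theta^2\le\sigma^2$. Thus (B.1) gives $R\gtrsim\theta^2\gtrsim K_1$.

**Case 2: $C<2$.** Give the anchor mean $1$, and take
$$\theta=\max\{\min\{1,\eta\},K_1/\epsilon\}\le\eta,\qquad p=\frac{K_1}{4\tau^2}.$$
Here $\tau=\min\{1,\eta\}$. Since $K_1\le\min\{1,\epsilon\eta\}\le\tau^2$, we have $p\le1/4$. Either $\theta=\tau$, or $\tau=1<\theta=K_1/\epsilon\le A$.

In both situations $1/b\le2\tau/\theta$, so $k/b\le3\tau/\theta$. Coverage holds for every instance in the family because
$$1-Z_B\le p\,\frac kb\,\tau\le\frac{3K_1}{4\theta}\le\epsilon.$$
From $3/4\le Z_B\le1$ we get $p/b\le y\le1/3$. Finally, $2Cp\theta^2\le K_1\theta^2/\tau^2$. This last quantity equals either $K_1$ or $K_1^3/\epsilon^2$, and both are at most $\sigma^2$. Thus (B.1) gives $R\gtrsim p\tau^2=K_1/4$.

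For the final assertion of the theorem, $N\ge\eta^2$ implies $\Psi\le\Psi_1\le1/\eta$. ∎

### B.3 Proof of Theorem 5.2

For a fixed $L\ge1$, define $d(M)=\max\{(ML)^{-1/2},1/\psi(M)\}$.

**Lemma B.2.** *Let $1\le L\le M$. There are a law $P$ with mean $1$ and laws $Q_\Delta$ with means $1-\Delta$, for $0<\Delta\le d(M)/4$, with the following properties. All have $1$-sub-Gaussian noise, and $P\ll Q_\Delta$. If an arm with law $P$ has a binomial count of mean at most $M$, then the product $\Lambda$ of $dP/dQ_\Delta$ over its observations satisfies $\mathbb P(\Lambda>e^4)\le e^{-3L}$.*

*Proof.* We construct laws with $\mathbb E_P(dP/dQ_\Delta)^L\le e^{L/(2M)}\le1+L/M$. The binomial generating function then gives $\mathbb E\Lambda^L\le e^L$, and Markov's inequality finishes the proof.

If $d(M)=(ML)^{-1/2}$, use Gaussians of variance one. The moment equals $e^{L(L+1)\Delta^2/2}\le e^{L/(2M)}$.

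Otherwise let $P$ be the point mass at $1$, and put $\gamma=1/(4M)$. Let $Q_\Delta$ put mass $1-\gamma$ at $1$ and mass $\gamma$ at $1-\Delta/\gamma$. The moment equals $(1-\gamma)^{-L}\le e^{L/(2M)}$. Since $(\Delta/\gamma)^2\le\log(e+M)\le2\log(4M-1)$, Lemma C.3 shows that the noise is $1$-sub-Gaussian. ∎

*Proof of the first assertion.* Let $K=\eta\Psi\le\epsilon\eta$. By Theorem 5.1, we may assume that $K$ exceeds a large universal constant. It then suffices to show $R+1\gtrsim K$. Set
$$L=\max\{1,\min\{K,\log A\}\},\qquad\theta=\frac K{100\epsilon}\le\frac\eta{100}.$$
The assumption on $N$ gives $L\le\min\{K,2\log A,2N\}$.

One of the three summands of $\eta\Psi_2$ is at least $K/3$. In the three cases, respectively,
$$K\le\frac{3^{3/2}\epsilon\sigma}{\sqrt K},\qquad K\le\frac{3\epsilon\sigma}{\sqrt{\log A}},\qquad K\le\frac{3\epsilon\eta}{\psi(N)}.$$
Each implies $K\le6\epsilon\eta\,d(N)\le24\epsilon\eta\,d(4N)$. Therefore
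$$\theta/\eta\le d(4N)/4.\tag{B.2}$$

We now construct a family of concentrability at most $C$, with $P$ and $Q=Q_{\theta/\eta}$ from Lemma B.2, that has the following properties.

- **(a)** Each active arm has expected count at most $M$, where $M\ge4N$ and $\theta/\eta\le d(M)/4$.
- **(b)** $k\ge b\epsilon/4$, and $\pi_B^*(B)\le e^{-\theta/2}$ whenever $|B|\in\{k-1,k\}$.
- **(c)** For $|B|=k-1$, we have $\mathbb E_B\hat\pi(\text{anchor})\le e^{-3}+O((R+1)/K)$.

**Case 1: $C\ge4$.** Here $K/100\le\theta\le K/75$. Take $b=A-1$, $k=\max\{1,\lfloor b/2\rfloor\}$,
$$p=\max\{2/C,e^{\theta/2-\eta}\}\le\tfrac12,\qquad M=2NCp.$$
Give the anchor the deterministic reward $1-\eta^{-1}\big(\theta/2+\log\frac{1-p}p\big)\in[0,1]$. Its weight is then $pe^{-\theta/2}$.

If $b\ge2$, then $Z_B\ge p/2\ge1/C$. If $b=1$, both arms have reference mass at least $1/C$. So coverage holds.

The bad arms have total weight at most $pe^{-\theta}$, and $k\ge b/3$, which gives (b). For $|B|=k-1$ we have $\pi^*_B(\text{anchor})\le2e^{-\theta/2}$, so Lemma C.1 gives (c).

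If $p=2/C$, then (a) follows from (B.2). Otherwise, $K\le\eta\Psi_3$ gives
$$\frac{\eta^2}M=\frac{\eta^2e^{\eta-\theta/2}}{2NC}\ge\frac{(e^K-1)e^{-K/2}}2\ge\frac{K^3}{48}.$$
Hence $\eta\,d(M)\ge\eta/\sqrt{MK}\ge K/7\ge4\theta$, and (a) holds.

**Case 2: $C<4$ and $A\epsilon\ge1$.** Take $p=1$, $b=A$, $k=\lfloor A\min\{\epsilon,1/2\}\rfloor$ and $M=4N$. Coverage holds since $Z_B\ge1-k/A\ge1-\epsilon$. Each count has mean $NC\le M$, so (a) follows from (B.2). Also $k\ge A\epsilon/4$ and $\pi_B^*(B)\le ke^{-\theta}/(A-k)\le e^{-\theta}$, which gives (b). There is no anchor.

**Case 3: $A\epsilon<1$.** Here $C<2$, and $K\le\eta\Psi_5$ gives $\zeta:=1-A\epsilon\le e^{-K}$. Take $b=A-1$, $p=b\epsilon$, $k=1$ and $M=4N$. The anchor has mass $\epsilon+\zeta$, and we give it law $P$.

Coverage holds since $Z_B\ge1-\epsilon\ge1/2$. Each active count has mean $n\epsilon/S\le2N$, which with (B.2) gives (a). Property (b) holds because $b\epsilon<1$ and $\pi_B^*(B)\le2\epsilon e^{-\theta}\le e^{-\theta}$.

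If $\epsilon\le e^{-K/2}$, then $\pi_\emptyset^*(\text{anchor})\le2e^{-K/2}$, and Lemma C.1 gives (c).

Otherwise $\zeta\le\epsilon e^{-K/2}$. Add to the family an instance $I'$ in which all active arms have law $P$ and the anchor has law $Q_{K/(100\eta)}$. It is covered because
$$(\epsilon+\zeta)(1-e^{-K/100})\le\epsilon(1+e^{-K/2})(1-e^{-K/2})\le\epsilon.$$
Under $I'$, the optimal policy gives the anchor probability at most $2e^{-K/100}$. The anchor's expected count is at most $2n\epsilon/S\le M$. Split according to whether its likelihood ratio exceeds $e^4$. Lemmas B.2 and C.1 give
$$\mathbb E_\emptyset\hat\pi(\text{anchor})\le e^{-3}+e^4\,\mathbb E_{I'}\hat\pi(\text{anchor})\le e^{-3}+O((R+1)/K).$$
This proves (c).

**Combining the bounds.** Let $|B|=k-1$. Let $\Lambda_a$ be the product of $dP/dQ$ over the observations of arm $a$, and put $U=\{a\in[b]\setminus B:\Lambda_a>e^4\}$. The arms split into the anchor, $B$, $U$, and the remaining good arms. Property (c) handles the anchor.

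*The set $B$.* By (b) and Lemma C.1, $\mathbb E_B\hat\pi(B)\le2(R+1)/\theta\lesssim(R+1)/K$.

*The set $U$.* By (a) and Lemma B.2, $\mathbb E_B|U|\le Ae^{-3L}$. So $|U|<Ae^{-L}$ with probability at least $1-e^{-2}$. On this event, $U$ is empty if $L\ge\log A$. If $L<\log A$, then $L=K$. Each good active arm has optimal probability at most $1/j\le4/A$, so in this case $\pi_B^*(U)\le4e^{-K}$. Applying Lemma C.1 to each realization gives
$$\mathbb E_B\hat\pi(U)\le e^{-2}+O((R+1)/K).$$

*The remaining good arms.* We have $d\mathbb P_B/d\mathbb P_{B'}=\Lambda_a$. By counting, (b) and Lemma C.1,
$$
\begin{aligned}
\mathbf E\,\mathbb E_B\hat\pi\big([b]\setminus(B\cup U)\big)
&=j\,\mathbf E\,\mathbb E_B\big[\hat\pi_a\mathbf 1\{\Lambda_a\le e^4\}\big]
\le e^4j\,\mathbf E\,\mathbb E_{B'}\hat\pi_a\\
&=\frac{e^4j}k\,\mathbf E\,\mathbb E_{B'}\hat\pi(B')
\le\frac{8e^4(R+1)}{\epsilon\theta}\lesssim\frac{R+1}K.
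\end{aligned}
$$

The four masses sum to one. Hence $1\le e^{-2}+e^{-3}+O((R+1)/K)$, which gives $R+1\gtrsim K$.

*Proof of the second assertion.* We may assume $N<\log A$. Put
$$C'=\min\Big\{C,\max\Big\{2,\frac n{SA\log A}\Big\}\Big\},\qquad n'=\lceil SAC'\log A\rceil\ge n,$$
and mark with primes the quantities computed from $(n',C')$. Then $\log A\le N'\le2\log A$ and $\epsilon'\ge\epsilon/2$. The minimax risk is nonincreasing in $n$ and nondecreasing in $C$, so the first assertion gives $\mathfrak R\gtrsim\Psi'$. We compare the terms.

- Since $\eta\ge\epsilon$, each of $\Psi_1',\Psi_2',\Psi_4'$ is $\gtrsim\epsilon/\log A$.
- Either $C'=C$ or $C'\ge2$, so $\Psi_5'\ge\Psi_5$.
- If $n'=n$, then $\Psi_3'=\Psi_3$. Otherwise $C'\le2$, and concavity gives $\Psi_3'\ge\frac{\log(1+\eta^2e^\eta)}{4\eta\log A}\gtrsim\frac{\min\{1,\eta\}}{\log A}\ge\frac\epsilon{\log A}$.

Since $\Psi\le\epsilon$, it follows that $\Psi'\gtrsim\Psi/\log A$. ∎

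### B.4 Proof of Corollary 5.3

Theorem 5.2 applies, and $\Psi_5=\infty$. Since $1/\psi(N)\lesssim N^{-3/4}\le(N\log A)^{-1/2}$, the third summand of $\Psi_2$ is absorbed by the second. Since $\epsilon\eta\ge1$ and $N\ge1$, we have $\Psi_2\lesssim\Psi_4$. By $C\le e^{\eta/2}$, concavity and $\eta\ge1$,
$$\Psi_3\ge\eta^{-1}\log(1+\sigma^2e^{\eta/2})\ge\tfrac12\min\{\sigma^2,1\}\ge\tfrac12\min\{\Psi_1,\Psi_4\}.$$
Thus $\eta\Psi\asymp\min\{\sigma^2,(\epsilon\sigma)^{2/3}+\epsilon\sigma/\sqrt{\log A}\}$. The three expressions cross at $\sigma^2=\epsilon$ and at $\sigma^2=\epsilon^{-2}\log^3A$. ∎

## Appendix C. Auxiliary Lemmas

**Lemma C.1 (Donsker–Varadhan).** *For distributions $\pi,\pi'$ on a finite set and any $f$ with values in $[-\infty,\infty)$ that is finite on the support of $\pi$, we have $\mathbb E_\pi f\le\mathsf{KL}(\pi\|\pi')+\log\mathbb E_{\pi'}e^f$. In particular, if $t>0$ and $\pi'(U)\le e^{-t}$, then taking $f=t\mathbf 1_U$ gives*
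$$\pi(U)\le\frac{\mathsf{KL}(\pi\|\pi')+1}t.$$

**Lemma C.2 (Standard estimates).**

(a) *If $\xi$ is $1$-sub-Gaussian, then $\mathbb E\xi^2\le1$, $\mathbb Ee^{\xi^2/4}\le\sqrt2$, and $\mathbb E(|\xi|-u)_+\le(2/u)e^{-u^2/2}$ for $u>0$.*

(b) *If $Y\sim\mathrm{Bin}(n,q)$, then $\mathbb P(Y\le nq/2)\le e^{-nq/8}$ and $\mathbb E[q/(Y+1)]\le1/(n+1)$.*

(c) *The function $\psi$ is increasing. It satisfies $\psi(tx)\ge t\psi(x)$ for $0\le t\le1$, and $\psi(tx)\ge\sqrt t\,\psi(x)$ for $t\ge1$.*

Parts (a) and (b) are textbook facts. Part (c) follows by differentiation and from $\log(e+tx)\le\max\{1,t\}\log(e+x)$.

**Lemma C.3 (Kearns and Saul, 1998; Berend and Kontorovich, 2013).** *If $Y\sim\mathrm{Bernoulli}(\gamma)$ with $0<\gamma<1/2$, then for all $t\in\mathbb R$,*
$$\mathbb Ee^{t(Y-\gamma)}\le\exp\Big(\frac{(1-2\gamma)\,t^2}{4\log((1-\gamma)/\gamma)}\Big).$$
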